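\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\better}{\succeq}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{The Exact Region of Optimality of Truncation\\ Among Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals observe correlated binary vectors of length $n$, and each sends
$k<n$ parities to a referee, who tests between two values of the correlation.
Cung, Girish and Telatar proved that sending $k$ of the coordinates is optimal
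when the two correlations have opposite signs. They asked for the exact set of
pairs for which this holds. We determine this set for all $k$ and $n$. For
correlations of the same sign, truncation is optimal if and only if
$(1-\rho)\bigl(1-(\frac{1-\rho}{1+\rho})^k\bigr)$ is at least as large at the
larger magnitude as at the smaller one. The set is thus independent of $n$, is
strictly larger than the opposite-sign set, and approaches that set at rate
$\ln(2k)/(2k)$. Outside it, no optimal linear sketch exists unless one of the
correlations is $\pm1$. The characterization extends to every finite field for
correlations that are not both negative.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A linear sketch replaces a vector $x$ of length $n$ by a shorter vector $Ax$.
Sketches computed at different places can be added, which makes them natural
messages in distributed problems; see~\cite{KMSY18} for the theory over $\F_2$.
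K\"orner and Marton~\cite{KM79} used them to recover the modulo-2 sum of two
correlated binary vectors, and Haim and Kochman~\cite{HK16} applied this scheme
to test whether the correlation equals $\rho_0$ or $\rho_1$.

The baseline for such a test is \emph{truncation}, which keeps $k$ coordinates
and drops the others. A sketch is called optimal if it attains every pair of
type-I and type-II error probabilities that some linear sketch of the same size
attains. This paper answers the following question:
\begin{quote}
\emph{For exactly which pairs of correlations is truncation optimal, and can
another linear sketch be optimal for the remaining pairs?}
\end{quote}

Girish, Cung and Telatar~\cite{GCT26} proved that truncation is optimal when
$\rho_0=-\rho_1$ or $\rho_0\rho_1=0$. They also computed the boundary of the
optimality region for $(k,n)=(1,2)$ and $(2,3)$, examined $(3,5)$ numerically,
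and conjectured that the region shrinks to $\{\rho_0\rho_1\le0\}$ as the
dimensions grow. The main theorem of Cung, Girish and
Telatar~\cite[Theorem~1]{CGT26} gives optimality whenever $\rho_0\rho_1\le 0$,
for all $k$ and $n$. To our knowledge, these are the best earlier results. Both
halves of the question above are posed in~\cite[Section~1.3]{CGT26}.

The problem is one of comparing the probabilities of the cosets of a linear code
at two noise levels. Inequalities between coset probabilities at a single noise
level go back to Sullivan~\cite{Sul67}. They were recently used by
Wu~\cite{Wu26} to settle the Ancheta--Massey problem on linear lossy
compression, where the optimal scheme also discards coordinates. Our proofs do
not use these inequalities.

\subsection{Results}

In the binary case, the answer is governed by the function
\[
\psi_k(\rho)=(1-\rho)\left(1-\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^{k}\right),
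\qquad 0\le\rho\le1 .
\]
Write $\rho_{\min}$ and $\rho_{\max}$ for the smaller and the larger of
$|\rho_0|$ and $|\rho_1|$.

\begin{itemize}[leftmargin=2em]
\item[(i)] \textbf{The exact region.} For all $1\le k<n$, truncation is optimal
if and only if
\[
\rho_0\rho_1\le0\qquad\text{or}\qquad
\psi_k(\rho_{\min})\le\psi_k(\rho_{\max})
\]
(Theorem~\ref{thm:main}). Whenever truncation fails to dominate some sketch, it
already fails to dominate the syndrome of the repetition code of length $k+1$.
We prove this over every finite field $\F_q$, assuming for $q>2$ that the
correlations are not both negative.

\item[(ii)] \textbf{No optimal sketch elsewhere.} Outside the region, no linear
sketch is optimal if $\rho_{\max}<1$. If $\rho_{\max}=1$, the best
error-detecting codes give optimal sketches (Theorem~\ref{thm:none}).

\item[(iii)] \textbf{The rate of shrinking.} The binary region contains all
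pairs with $\rho_{\max}\le\rho_k^*$ and no same-sign pair with
$\rho_{\min}\ge\rho_k^*$, where $\rho_k^*=(\ln(2k)+o(1))/(2k)$
(Theorem~\ref{thm:shape}). So the shrinking conjectured in~\cite{GCT26} takes
place as $k\to\infty$, while increasing $n$ alone has no effect.
\end{itemize}

\subsection{Technical overview}

The problem reduces to simulating a rank-$k$ sketch $AZ$ of an i.i.d.\ noise
vector $Z$ from $k$ noise symbols, without knowing the hypothesis. The proof
in~\cite{CGT26} writes $AZ$ as $k$ noise symbols plus an independent vector,
which it allows to have arbitrary laws under the two hypotheses. In that
generality, simulation is possible only for opposite
signs~\cite[Proposition~2]{CGT26}. To go further we must use the linear
structure of the added vector.

Our proof is an induction that removes one minimal linear dependence, or
\emph{circuit}, among the columns of $A$ at a time. We show that the noise on a
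circuit is a mixture of simple pieces, with weights that do not depend on the
hypothesis (Lemma~\ref{lem:split}). In each piece, one column of the circuit is
unused. Some $j$ other columns carry noise that is uniform under the hypothesis
of weaker correlation and can be simulated from $j$ noise symbols. Passing to
the quotient by these $j$ columns lowers the rank by $j$, which frees exactly
the $j$ symbols that are needed (Lemma~\ref{lem:lift}). This is a form of
deletion--contraction, a classical tool for weight enumerators~\cite{Gre76}.

The mixture comes from an interpolation between two product measures, which
leaves a signed remainder. The key step is to show that the remainder is a piece
of the required kind. This amounts to a family of majorization inequalities, and
we show that all of them follow from the one at the zero vector. That one
inequality is the condition on $\psi_k$.

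\subsection{Open problems and future directions}

For $q=2$ our characterization covers every pair of correlations. For $q>2$ no
symmetry reverses the sign of the correlation, and we leave open the case of two
negative correlations. Also, where no optimal sketch exists, the best sketch
depends on the prescribed type-I error probability. We do not determine this
dependence.

\section{Preliminaries}

Let $\F=\F_q$; the binary setting is $q=2$. Notation is collected in
Appendix~\ref{app:notation}.

\begin{definition}[Sketch, truncation, circuit]
A \emph{linear sketch} of rank $k$ is a map $x\mapsto Ax=\sum_ix_ia_i$ on
$\F^n$, where the columns $a_1,\dots,a_n$ span $\F^k$. \emph{Truncation} is the
sketch $x\mapsto x_{[k]}=(x_1,\dots,x_k)$. A \emph{circuit} of $A$ is a minimal
set of indices whose columns are linearly dependent. It has at most $k+1$
elements.
\end{definition}

\begin{definition}[Symmetric noise]
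Let $\delta$ be the point mass at $0$ and $\un$ the uniform law on $\F$. The
\emph{noise of correlation} $\rho\in[-\frac1{q-1},1]$ is the law
$\mu_\rho=\rho\delta+(1-\rho)\un$. For $0\le\rho\le1$ and $w\ge1$, put
\[
\theta(\rho)=\frac{\mu_\rho(1)}{\mu_\rho(0)}=\frac{1-\rho}{1+(q-1)\rho},
\qquad
\psi_w(\rho)=(1-\rho)\bigl(1-\theta(\rho)^w\bigr).
\]
\end{definition}

For $q=2$, the law $\mu_\rho$ is $\mathrm{Bernoulli}(p)$ with $\rho=1-2p$. An
\emph{observation} $U$ is a random variable on a finite set, with law $P^h_U$
under hypothesis $h\in\{0,1\}$. We call $V$ a \emph{mixture} of observations
$V_1,\dots,V_m$ if $P_V^h=\sum_i\lambda_iP^h_{V_i}$ for both $h$, with the same
weights $\lambda_i\ge0$.

\begin{definition}[Blackwell dominance~\cite{Bla51}]
We write $U\better V$ if one transition kernel maps $P^h_U$ to $P^h_V$ for both
$h=0$ and $h=1$.
\end{definition}

By Blackwell's theorem, this holds exactly when every pair of error
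probabilities attainable from $V$ is attainable from $U$. The following
properties are immediate from the definition.

\begin{fact}[Rules for dominance]\label{fact:rules}
The relation $\better$ is transitive. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $U\better V_i$ for all $i$, then $U$ dominates every mixture of the
$V_i$.
\item If $U\better V$ and $U'\better V'$, then $(U,U')\better(V,V')$, provided
each of these two pairs has independent components under each hypothesis.
\item If $U\better V$ and $P^1_U\le\lambda P_U^0$ pointwise, then
$P^1_V\le\lambda P^0_V$ pointwise. The same holds with both inequalities
reversed.
\end{enumerate}
\end{fact}

\begin{fact}[Hardy--Littlewood--P\'olya, {\cite[Theorem~2.B.2]{MOA11}}]
\label{fact:hlp}
Let $x,y\in\mathbb R^d$ have non-increasing entries and equal sums. If
$\sum_{i\le m}x_i\le\sum_{i\le m}y_i$ for all $m$, then $x=yK$ for a doubly
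stochastic matrix $K$.
\end{fact}

\section{Distributed correlation testing}\label{sec:main}

Alice holds a uniform vector $X\in\F^n$ and Bob holds $Y=X+Z$. Under hypothesis
$h$, the noise $Z$ has law $\mu_{\rho_h}^{\otimes n}$ and is independent of $X$.
The referee receives sketches $AX$ and $BY$ of ranks $k_A,k_B\le n$. The pair
$(A,B)$ is \emph{optimal} if $(AX,BY)\better(A'X,B'Y)$ for all $A',B'$ of these
ranks.

Call $(\rho_0,\rho_1)$ \emph{admissible} if $\rho_0\ne\rho_1$ and, in case
$q>2$, the two are not both negative. Let $\calR_k$ be the set of admissible
pairs with $\rho_0\rho_1\le0$ or $\psi_k(\rho_{\min})\le\psi_k(\rho_{\max})$.

\begin{theorem}[Exact region of optimality]\label{thm:main}
Let $(\rho_0,\rho_1)$ be admissible, and let $k=\min\{k_A,k_B\}$ satisfy
$1\le k<n$. Then
\[
(X_{[k]},Y_{[k]})\better(AX,BY)\quad\text{for all $A,B$ of ranks $k_A,k_B$}
\]
if and only if $(\rho_0,\rho_1)\in\calR_k$.
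\end{theorem}

The first step is the reduction to a single terminal
from~\cite[Theorem~1]{GCT26}, whose proof works over any finite field.

\begin{proposition}[Reduction to the noise]\label{prop:noise}
For all $A,B$, we have $AZ\better(AX,BY)$ and $BZ\better(AX,BY)$.
\end{proposition}
\begin{proof}
Each of $X$ and $Y$ is uniform and independent of $Z$. So if $U$ is a fresh
uniform vector, both $(AU-AZ,BU)$ and $(AU,BU+BZ)$ have the law of $(AX,BY)$.
\end{proof}

In particular, $(X_{[k]},Y_{[k]})$ and $Z_{[k]}$ dominate each other. For
$\rho_0\rho_1\le0$ we have $Z_{[k]}\better AZ$ for every $A$ of rank $k$. This
is proved in~\cite{CGT26} for $q=2$, and Appendix~\ref{app:opposite} adapts that
proof to all $q$. When $q=2$, adding the all-ones vector $\one$ to $Z$ negates
both correlations and translates every sketch by a known vector. After possibly
doing this and exchanging the hypotheses, we may assume for the rest of this
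section that
\begin{equation}\label{eq:order}
0<\rho_0<\rho_1\le1 .
\end{equation}
Membership in $\calR_w$ then reads
\begin{equation}\tag{$*_w$}
\psi_w(\rho_0)\le\psi_w(\rho_1).
\end{equation}
We prove sufficiency in a stronger form, in which the rank is replaced by a
bound on the size of the circuits.

\begin{proposition}[Only the longest circuit matters]\label{prop:circuits}
Assume \eqref{eq:order} and $(*_r)$ for some $r\ge1$. If $A$ has rank $k$ and
all its circuits have at most $r+1$ elements, then $Z_{[k]}\better AZ$.
\end{proposition}

The proof uses three lemmas. Put
\[
L=\frac{\mu_{\rho_1}(0)}{\mu_{\rho_0}(0)},\qquad
\sigma_0=0,\qquad
\sigma_1=\frac{\rho_1-\rho_0}{1+(q-1)\rho_0}.
\]
Then $L$ is the largest likelihood ratio of one noise symbol, and
\begin{equation}\label{eq:sigma}
0<\sigma_1\le\rho_1,\qquad \mu_{\sigma_1}(0)=L/q=L\,\mu_{\sigma_0}(0).
\end{equation}
The first lemma interprets $(*_w)$ in terms of the syndrome of the repetition
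code,
\[
T_w=(Z_1-Z_{w+1},\dots,Z_w-Z_{w+1}).
\]

\begin{lemma}[The repetition sketch]\label{lem:rep}
For $w\ge1$, condition $(*_w)$ is equivalent to
$P^1\{T_w=0\}\le L^wP^0\{T_w=0\}$. Moreover, $(*_{w+1})$ implies $(*_w)$.
\end{lemma}
\begin{proof}
At correlation $\rho$, the probability that $Z_1=\dots=Z_{w+1}$ is
\[
\mu_\rho(0)^{w+1}+(q-1)\mu_\rho(1)^{w+1}
=\mu_\rho(0)^w\Bigl(1-\frac{q-1}{q}\,\psi_w(\rho)\Bigr).
\]
This gives the first claim. For the second, let $\theta_h=\theta(\rho_h)$, so
that $0\le\theta_1<\theta_0<1$. Then
\[
\frac{\psi_w(\rho_1)}{\psi_w(\rho_0)}
=\frac{\psi_1(\rho_1)}{\psi_1(\rho_0)}\cdot
\frac{\sum_{i=0}^{w-1}\theta_1^i}{\sum_{i=0}^{w-1}\theta_0^i}.
\]
The last factor is the average, with weights $\theta_0^i$, of the first $w$
terms of the non-increasing sequence $(\theta_1/\theta_0)^i$. It is therefore
non-increasing in $w$.
\end{proof}

Call an observation $W\in\F^j$ \emph{centred} if $P^0_W$ is uniform and
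$P^1_W=\mu_{\sigma_1}^{\otimes j}K$ for some doubly stochastic matrix $K$. The
next lemma shows that a centred summand can be paid for with $j$ noise symbols.
Its last step applies, on each coset, the kernel used
in~\cite[Theorem~2]{GCT26} for testing against independence.

\begin{lemma}[Lifting from a quotient]\label{lem:lift}
Let $G:\F^j\to\F^k$ be an injective linear map with image $E$. Let $W\in\F^j$ be
centred, and let $V\in\F^k$ be independent of $W$ under each hypothesis. Write
$\bar V=V+E$ for the coset containing $V$. If $Z_{[k-j]}\better\bar V$, then
$Z_{[k]}\better GW+V$.
\end{lemma}
\begin{proof}
Consider the following channel on $\F$. A nonzero symbol is kept. A zero is kept
with probability $1/(1+(q-1)\rho_0)$ and is otherwise replaced by a uniform
nonzero symbol. By \eqref{eq:sigma} and symmetry among the nonzero symbols, the
channel maps $\mu_{\rho_h}$ to $\mu_{\sigma_h}$ for both $h$. Apply it to $j$
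symbols and then apply $K$, which preserves the uniform law. This shows
$Z_{[j]}\better W$. By Fact~\ref{fact:rules}(b), $Z_{[k]}\better(W,\bar V)$.

Given $(W,\bar V)$, draw $V'$ from $P^1_V$ conditioned on the coset $\bar V$. If
that coset has $P^1_V$-probability zero, take a fixed element of it. Output
$GW+V'$. Under $h=1$, the pair $(W,V')$ has the law of $(W,V)$. Under $h=0$, the
vector $GW$ is uniform on $E$, so given $\bar V$ both $GW+V'$ and $GW+V$ are
uniform on $\bar V$. Hence $(W,\bar V)\better GW+V$.
\end{proof}

The third lemma is the main step.

\begin{lemma}[Splitting a circuit]\label{lem:split}
Assume $(*_w)$, where $w\ge1$, and let $a_1,\dots,a_{w+1}\in\F^k$ have sum zero.
Then $\sum_{i=1}^{w+1}Z_ia_i$ is a mixture of observations of the form
\begin{equation}\label{eq:piece}
\sum_{i\in J}W_ia_i+\sum_{i\in[w+1]\setminus(J\cup\{\ell\})}Z_ia_i ,
\end{equation}
where $\ell\in[w+1]$, $J\subseteq[w+1]\setminus\{\ell\}$, and $W\in\F^J$ is
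centred and independent of $Z$ under each hypothesis.
\end{lemma}

\begin{proof}
\textbf{Step 1: interpolation.} For $t\in[0,1]$, define the non-negative
measures
\[
m^h_t=t\,\mu_{\rho_h}+(1-t)(1-\rho_0)\,\mu_{\sigma_h},
\qquad M_t^h=(m^h_t)^{\otimes w}.
\]
Since $\rho_h-\rho_0=(1+(q-1)\rho_0)\sigma_h$, we have
\[
\frac{d}{dt}m^h_t=\mu_{\rho_h}-(1-\rho_0)\mu_{\sigma_h}
=\rho_0\delta+q\rho_0\sigma_h(\delta-\un).
\]
Write $\nu\otimes_\ell M$ for the product measure on $\F^{w+1}$ with $\nu$ in
coordinate $\ell$ and $M$ on the other coordinates. Integrating the derivative
of $(m_t^h)^{\otimes(w+1)}$ over $[0,1]$ gives
\begin{equation}\label{eq:decomp}
\mu_{\rho_h}^{\otimes(w+1)}
=\sum_{\ell=1}^{w+1}\left[\rho_0\int_0^1\delta\otimes_\ell M^h_t\,dt
+\Gamma^h_\ell\right],
\end{equation}
where, with $c=(1-\rho_0)^{w+1}/(w+1)>0$,
\[
\Gamma_\ell^h=c\,\mu_{\sigma_h}^{\otimes(w+1)}
+q\rho_0\sigma_h\int_0^1(\delta-\un)\otimes_\ell M_t^h\,dt .
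\]

Expand the product $M^h_t$ in the first term in the brackets of
\eqref{eq:decomp}. For each $J\subseteq[w+1]\setminus\{\ell\}$ we get the
product law with $\delta$ at $\ell$, with $\mu_{\sigma_h}$ on $J$, and with
$\mu_{\rho_h}$ elsewhere. Its weight is
\[
\rho_0(1-\rho_0)^{|J|}\int_0^1(1-t)^{|J|}t^{w-|J|}\,dt,
\]
which is non-negative and independent of $h$. The map $z\mapsto\sum_iz_ia_i$
sends this product law to the law of an observation of the
form~\eqref{eq:piece}.

\medskip
\textbf{Step 2: the remainder.} Let $\pi_\ell(z)=(z_i-z_\ell)_{i\ne\ell}$. As
the $a_i$ sum to zero,
\begin{equation}\label{eq:gauge}
\sum_iz_ia_i=\sum_{i\ne\ell}\pi_\ell(z)_i\,a_i .
\end{equation}
The sets $\{b+\alpha\one:\alpha\in\F\}$ partition $\F^w$ into \emph{lines} of
$q$ points each. Let $\Pi$ average a measure over lines, that is,
$(\Pi M)(b)=q^{-1}\sum_\alpha M(b+\alpha\one)$. The map $\pi_\ell$ sends
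$\delta\otimes_\ell M$ to $M$, and $\un\otimes_\ell M$ to $\Pi M$. It therefore
sends $\Gamma_\ell^h$ to $cR^h$, where $Q^h=\mu_{\sigma_h}^{\otimes w}$ and
\begin{equation}\label{eq:R}
R^h=\sigma_hQ^h+(1-\sigma_h)\Pi Q^h
+\frac{q\rho_0\sigma_h}{c}\int_0^1\bigl(M^h_t-\Pi M_t^h\bigr)\,dt .
\end{equation}
Since $\sigma_0=0$, the measure $R^0$ is the uniform law. It remains to prove
that
\begin{equation}\label{eq:goal}
R^1=Q^1K\quad\text{for some doubly stochastic }K.
\end{equation}
Indeed, $R^1$ is then a probability law, and $(R^0,R^1)$ are the laws of a
centred observation. By \eqref{eq:gauge}, each $\Gamma^h_\ell$ then contributes
a piece \eqref{eq:piece} with $J=[w+1]\setminus\{\ell\}$ and weight $c$. Note
that by \eqref{eq:R}, the measures $R^1$ and $Q^1$ have the same sum on every
line.

\medskip
\textbf{Step 3: the line through zero.} Evaluate \eqref{eq:decomp} on the set of
constant vectors, which equals $\pi_\ell^{-1}(0)$ for every $\ell$. This gives
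\[
\frac{P^h\{T_w=0\}}{w+1}=\rho_0\int_0^1M^h_t(0)\,dt+cR^h(0).
\]
By \eqref{eq:sigma}, $m^1_t(0)=Lm_t^0(0)$. Hence $M_t^1(0)=L^wM^0_t(0)$, and
also $L^wR^0(0)=(L/q)^w=Q^1(0)$. Subtracting $L^w$ times the identity for $h=0$
from the one for $h=1$, we obtain
\[
c\bigl(R^1(0)-Q^1(0)\bigr)=\frac{P^1\{T_w=0\}-L^wP^0\{T_w=0\}}{w+1}\le0
\]
by Lemma~\ref{lem:rep}. Each of $R^1$ and $Q^1$ is constant on the points
$\alpha\one$ with $\alpha\ne0$, and their sums on the line through zero agree.
So $R^1(\one)\ge Q^1(\one)$, and
\begin{equation}\label{eq:zero}
R^1(0)-R^1(\one)\le Q^1(0)-Q^1(\one).
\end{equation}

\medskip
\textbf{Step 4: all other lines.} Let $b\ne b'$ lie on one line and have Hamming
weights $i\le j$, respectively. They differ in every coordinate, so $i+j\ge w$.
We claim that
\[
\phi(x)=\frac{x^i-x^j}{1-x^w}
\]
is non-negative and non-decreasing on $[0,1)$. This is clear if $i=j$.
Otherwise, for $y>0$,
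\[
\phi(e^{-2y})=e^{-(i+j-w)y}\,\frac{\sinh((j-i)y)}{\sinh(wy)} .
\]
The first factor is non-increasing in $y$. The logarithmic derivative of the
second is $(j-i)\coth((j-i)y)-w\coth(wy)$. This is at most zero, because
$j-i\le w$ and $s\mapsto s\coth s$ is increasing on $(0,\infty)$. The claim
follows, with $x=0$ covered by continuity.

For a measure $M$, write $\Delta M=M(b)-M(b')$ and $\Delta_0M=M(0)-M(\one)$.
Suppose that $M$ is a positive multiple of $\mu_\rho^{\otimes w}$ with
$\sigma_1\le\rho\le1$. Then $\Delta_0M>0$ and
$\Delta M=\phi(\theta(\rho))\,\Delta_0M$. Since $\theta$ is decreasing, setting
$\kappa=\phi(\theta(\sigma_1))$ gives
\begin{equation}\label{eq:compare}
0\le\Delta M\le\kappa\,\Delta_0M,
\qquad\text{and}\qquad \Delta Q^1=\kappa\,\Delta_0Q^1 .
\end{equation}
This applies to every $M^1_t$, because $m_t^1$ is a positive multiple of
$\mu_\rho$ for some $\rho\in[\sigma_1,\rho_1]$.

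In \eqref{eq:R}, the terms containing $\Pi$ are constant on lines, so $\Delta$
and $\Delta_0$ vanish on them. The other terms are $Q^1$ and the $M^1_t$, with
non-negative coefficients. Thus \eqref{eq:compare} and \eqref{eq:zero} yield
\begin{equation}\label{eq:contract}
0\le\Delta R^1\le\kappa\,\Delta_0R^1\le\kappa\,\Delta_0Q^1=\Delta Q^1 .
\end{equation}

Finally, list the points $b_1,\dots,b_q$ of a line in order of non-decreasing
weight. By \eqref{eq:contract}, both $R^1$ and $Q^1$ are non-increasing along
this list. For any signed measure $M$ and any $m\le q$,
\[
\sum_{s\le m}M(b_s)=\frac mq\sum_{s=1}^qM(b_s)
+\frac1q\sum_{s\le m<s'}\bigl(M(b_s)-M(b_{s'})\bigr).
\]
By \eqref{eq:contract} and the equality of the line sums, every partial sum of
$R^1$ is at most the corresponding partial sum of $Q^1$. Fact~\ref{fact:hlp}
gives a doubly stochastic matrix on each line. The direct sum of these matrices
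proves \eqref{eq:goal}.
\end{proof}

With the three lemmas in hand, we can carry out the induction.

\begin{proof}[Proof of Proposition~\ref{prop:circuits}]
We use induction on the number $n$ of columns, for all ranks $k\ge0$ at once. If
the columns are independent, then $n=k$ and there is nothing to prove. A zero
column can be deleted without changing $AZ$. So we may assume that $A$ has a
circuit $C$ with $w+1$ elements, where $1\le w\le r$. By Lemma~\ref{lem:rep},
$(*_w)$ holds.

All coefficients in the dependence on $C$ are nonzero. Multiplying a column by a
nonzero scalar changes neither the circuits nor the laws of $AZ$. We may
therefore assume $\sum_{i\in C}a_i=0$. Apply Lemma~\ref{lem:split} to $C$ and
add the independent vector $\sum_{i\notin C}Z_ia_i$. We find that $AZ$ is a
mixture of observations
\[
S=\sum_{i\in J}W_ia_i+V,\qquad
V=\sum_{i\in[n]\setminus(J\cup\{\ell\})}Z_ia_i,
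\]
with $\ell\in C$, $J\subseteq C\setminus\{\ell\}$, and $W$ centred and
independent of $V$. By Fact~\ref{fact:rules}(a), it is enough to show that
$Z_{[k]}\better S$ for each such $S$.

The columns indexed by $J$ are independent, since $J$ is a proper subset of a
circuit. Let $E$ be their span, and let $\bar A$ have the columns
$a_i+E\in\F^k/E$ for $i\notin J\cup\{\ell\}$. The coset $\bar V=V+E$ is the
sketch of i.i.d.\ noise by $\bar A$. This matrix has fewer than $n$ columns. Its
rank is $k-|J|$, because $a_\ell$ lies in the span of the other columns of $A$.

To bound its circuits, let $C'$ be a circuit of $\bar A$. Then $C'\cup J$ is
dependent in $A$, so it contains a circuit $D$ of $A$, and $D\not\subseteq J$.
The nonempty set $D\setminus J\subseteq C'$ is dependent in $\bar A$, so it
equals $C'$. Hence $|C'|\le|D|\le r+1$.

By induction, $Z_{[k-|J|]}\better\bar V$. Lemma~\ref{lem:lift} now gives
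$Z_{[k]}\better S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As explained above, we may assume \eqref{eq:order}. By symmetry between Alice
and Bob, let $k=k_A\le k_B$. If $(*_k)$ holds, then
Proposition~\ref{prop:circuits} with $r=k$ and Proposition~\ref{prop:noise} give
\[
(X_{[k]},Y_{[k]})\better Z_{[k]}\better AZ\better(AX,BY).
\]

Conversely, suppose that truncation dominates every pair of sketches. Since
$n>k$, we can choose $A$ with $AZ=T_k$. Add rows to $A$ to obtain a matrix $B$
of rank $k_B$. Then
\[
Z_{[k]}\better(X_{[k]},Y_{[k]})\better(AX,BY)\better AY-AX=T_k.
\]
We have $\mu_{\rho_1}^{\otimes k}\le L^k\mu_{\rho_0}^{\otimes k}$ pointwise.
Fact~\ref{fact:rules}(c) thus gives $P^1\{T_k=0\}\le L^kP^0\{T_k=0\}$, which is
$(*_k)$ by Lemma~\ref{lem:rep}.
\end{proof}

The converse comes with an explicit test. When $(*_k)$ fails, declaring $h=1$
exactly when $T_k=0$ gives a strictly smaller error probability under $h=1$ than
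every test based on truncation with the same error probability under $h=0$.

\section{Optimal sketches outside the region}

Theorem~\ref{thm:main} leaves the possibility that another sketch becomes
optimal where truncation is not. We show that this happens only when one of the
hypotheses makes the noise deterministic.

\begin{theorem}[No other optimal sketch]\label{thm:none}
Let $1\le k=k_A\le k_B\le n$ with $k<n$, and let $(\rho_0,\rho_1)$ be an
admissible pair outside $\calR_k$.
\begin{itemize}
\item[(i)] If $\rho_{\max}<1$, then no pair $(A,B)$ is optimal.
\item[(ii)] If $\rho_{\max}=1$, then $A$ belongs to an optimal pair if and only
if it minimizes $\mu_{\rho_{\min}}^{\otimes n}(\ker A)$ among the matrices of
rank $k$.
\end{itemize}
\end{theorem}

Up to an additive constant, the quantity in (ii) is the probability of
undetected error of the code $\ker A$, whose minimization is a classical
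problem~\cite{KK95}. For (i), we show that only truncation reaches the smallest
possible likelihood ratio.

\begin{lemma}[Monotonicity of coset probabilities]\label{lem:mono}
Let $A$ be a sketch of rank $k$ and let $b\in\F^k$. The function
\[
N_{A,b}(\rho)=q^k(1-\rho)^{-k}\,\mu_\rho^{\otimes n}\{z:Az=b\}
\]
is positive and non-decreasing on $[0,1)$. It is strictly increasing if $A$ has
more than $k$ nonzero columns.
\end{lemma}
\begin{proof}
We use induction on $n$. If $A$ has exactly $k$ nonzero columns, they form a
basis. Then $N_{A,b}(\rho)=\theta(\rho)^{-j}$, where $j$ is the number of zero
coordinates of $b$ in this basis.

Otherwise, some nonzero column $a$ can be deleted without lowering the rank. Let
$A'$ be the resulting matrix, and let $\bar A,\bar b$ be the images of $A',b$ in
$\F^k/\F a$. The noise symbol multiplying $a$ has law
$\rho\delta+(1-\rho)\un$, so
\[
N_{A,b}(\rho)=\rho\,N_{A',b}(\rho)+N_{\bar A,\bar b}(\rho).
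\]
By induction, $N_{A',b}$ and $N_{\bar A,\bar b}$ are positive and
non-decreasing. Hence $N_{A,b}$ is positive and strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
As in Section~\ref{sec:main}, we may assume \eqref{eq:order}.

(i) Suppose that $(A,B)$ is optimal. Comparing it with coordinate projections
and using Proposition~\ref{prop:noise}, we get
$AZ\better(AX,BY)\better Z_{[k]}$. Put $\lambda=((1-\rho_1)/(1-\rho_0))^k$. If
$A$ has more than $k$ nonzero columns, then Lemma~\ref{lem:mono} and the
finiteness of $\F^k$ give $P^1_{AZ}\ge\lambda'P^0_{AZ}$ for some
$\lambda'>\lambda$. But the likelihood ratio of $Z_{[k]}$ at $\one$ equals
$\lambda$, contradicting Fact~\ref{fact:rules}(c). So $AZ$ depends on only $k$
coordinates, and $Z_{[k]}\better AZ\better(AX,BY)$. Truncation then dominates
every pair of sketches, contrary to Theorem~\ref{thm:main}.

(ii) Under $h=1$, every sketch of $Z$ is zero. Let $\alpha_A=P^0\{AZ=0\}<1$. We
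claim that $AZ\better A'Z$ if and only if $\alpha_A\le\alpha_{A'}$. A simulating
kernel must fix $0$, so the condition is necessary. For sufficiency, fix $0$ and
send every nonzero value to the law
$(P^0_{A'Z}-\alpha_A\delta^{\otimes k})/(1-\alpha_A)$. To conclude, recall that
$AZ\better(AX,BY)$ always holds, and that the reverse dominance holds when the
rows of $B$ include those of $A$. So $A$ belongs to an optimal pair exactly when
$AZ\better A'Z$ for all $A'$ of rank $k$.
\end{proof}

\section{The shape of the binary region}

Let $q=2$. For positive correlations, the conditions for $k=1$ and $k=2$
simplify to
\[
(1+\rho_0)(1+\rho_1)\le2
\qquad\text{and}\qquad
\rho_0+\rho_1+3\rho_0\rho_1\le1,
\]
respectively. Their boundaries are the hyperbolas found
in~\cite[Section~5]{GCT26} for $(k,n)=(1,2)$ and $(2,3)$. By
Theorem~\ref{thm:main}, they remain the boundaries for all larger $n$. The next
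theorem describes the dependence on $k$.

\begin{theorem}[Rate of shrinking]\label{thm:shape}
Let $q=2$, and let $\rho_k^*$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:star}
\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^k=1+\frac{2k}{1+\rho}.
\end{equation}
\begin{itemize}
\item[(i)] The set $\calR_k$ contains every pair of distinct correlations with
$\rho_{\max}\le\rho^*_k$. It contains no pair with $\rho_0\rho_1>0$ and
$\rho_{\min}\ge\rho_k^*$.
\item[(ii)] As $k\to\infty$, we have $\rho_k^*=(\ln(2k)+o(1))/(2k)$, and the
sets $\calR_k$ decrease to $\{\rho_0\ne\rho_1,\ \rho_0\rho_1\le0\}$.
\item[(iii)] Fix $\rho_1\in(0,1)$. For large $k$, the values
$\rho_0\in[0,\rho_1)$ with $(\rho_0,\rho_1)\in\calR_k$ form an interval
$[0,s_k]$, where $s_k=(\ln(1/\rho_1)+o(1))/(2k)$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $\theta$ is non-negative and convex on $[0,1]$, so $1-\theta^k$ is
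concave. Hence $\ln\psi_k$ is strictly concave on $(0,1)$. Its derivative is
\[
-\frac1{1-\rho}+\frac{2k}{1-\rho^2}\cdot
\frac{\theta(\rho)^k}{1-\theta(\rho)^k},
\]
which vanishes exactly when \eqref{eq:star} holds. Since
$\psi_k(0)=\psi_k(1)=0$, there is exactly one such point $\rho_k^*$. The
function $\psi_k$ increases strictly on $[0,\rho_k^*]$ and decreases strictly on
$[\rho_k^*,1]$. This proves (i).

Taking logarithms in \eqref{eq:star} gives
$2k\artanh\rho_k^*=\ln(1+2k/(1+\rho_k^*))\le\ln(2k+1)$. So
$\rho_k^*=O((\ln k)/k)$, and hence $2k\rho_k^*=\ln(2k)+o(1)$. The sets $\calR_k$
are nested by Lemma~\ref{lem:rep}. By (i), every pair with $\rho_0\rho_1>0$
eventually leaves them. This proves (ii).

For (iii), take $k$ so large that $\rho^*_k<\rho_1$. The set in question is then
$[0,s_k]$, where $s_k\in(0,\rho_k^*)$ solves $\psi_k(s_k)=\psi_k(\rho_1)$. Since
$s_k\to0$ and $\psi_k(\rho_1)\to1-\rho_1$, we get $\theta(s_k)^k\to\rho_1$. That
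is, $2k\artanh s_k\to\ln(1/\rho_1)$, which gives the claim.
\end{proof}

\begin{thebibliography}{KMSY18}

\bibitem[Bla51]{Bla51} D.~Blackwell. Comparison of experiments. In \emph{Proc.\
Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951,
pp.~93--102.

\bibitem[CGT26]{CGT26} R.~D.~H.~Cung, A.~Girish, and E.~Telatar. On the
optimality of truncation among binary linear sketches. arXiv:2611.03979, 2026.

\bibitem[GCT26]{GCT26} A.~Girish, R.~D.~H.~Cung, and E.~Telatar. On the
suboptimality of linear codes for binary distributed hypothesis testing.
arXiv:2601.10526, 2026.

\bibitem[Gre76]{Gre76} C.~Greene. Weight enumeration and the geometry of linear
codes. \emph{Studies in Applied Mathematics} 55 (1976), pp.~119--128.

\bibitem[HK16]{HK16} E.~Haim and Y.~Kochman. Binary distributed hypothesis
testing via K\"orner--Marton coding. In \emph{Proc.\ IEEE Information Theory
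Workshop}, 2016, pp.~146--150.

\bibitem[KK95]{KK95} T.~Kl{\o}ve and V.~I.~Korzhik. \emph{Error Detecting Codes:
General Theory and Their Application in Feedback Communication Systems}. Kluwer,
1995.

\bibitem[KM79]{KM79} J.~K\"orner and K.~Marton. How to encode the modulo-two sum
of binary sources. \emph{IEEE Transactions on Information Theory} 25 (1979),
pp.~219--221.

\bibitem[KMSY18]{KMSY18} S.~Kannan, E.~Mossel, S.~Sanyal, and G.~Yaroslavtsev.
Linear sketching over $\F_2$. In \emph{Proc.\ Computational Complexity
Conference}, 2018.

\bibitem[MOA11]{MOA11} A.~W.~Marshall, I.~Olkin, and B.~C.~Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}. 2nd ed.,
Springer, 2011.

\bibitem[Sul67]{Sul67} D.~D.~Sullivan. A fundamental inequality between the
probabilities of binary subgroups and cosets. \emph{IEEE Transactions on
Information Theory} 13 (1967), pp.~91--94.

\bibitem[Wu26]{Wu26} Y.~Wu. Entropy of Bernoulli measures conditioned on affine
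subspaces and a problem of Ancheta--Massey. arXiv:2608.22837, 2026.

\end{thebibliography}

\appendix

\section{Appendix: Opposite signs over a finite field}\label{app:opposite}

Let $\rho_0\le0\le\rho_1$ be distinct, and let $A$ have rank $k$. We show that
$Z_{[k]}\better AZ$. The argument is that of~\cite[Proposition~2]{CGT26}, with
its one-bit kernel replaced by a one-symbol kernel.

Put $\beta_h=\mu_{\rho_h}(0)$, so that $\beta_0<\beta_1$. For each $h$, let
$\nu^h$ be any translate of $\mu_{\rho_h}$. The signs of the correlations give,
pointwise,
\[
\beta_0\le\nu^0\le\frac{1-\beta_0}{q-1},\qquad
\frac{1-\beta_1}{q-1}\le\nu^1\le\beta_1 .
\]
Therefore
\[
K(\cdot\mid0)=\frac{(1-\beta_0)\nu^1-(1-\beta_1)\nu^0}{\beta_1-\beta_0},
\qquad
K(\cdot\mid z)=\frac{\beta_1\nu^0-\beta_0\nu^1}{\beta_1-\beta_0}\quad(z\ne0)
\]
are probability laws. Direct substitution shows that $K$ maps $\mu_{\rho_h}$ to
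$\nu^h$ for both $h$.

After permuting the coordinates and changing the basis of $\F^k$, we have
$AZ=Z_{[k]}+V$ with $V$ independent of $Z_{[k]}$ under each hypothesis. Draw
fresh samples $v^0\sim P_V^0$ and $v^1\sim P^1_V$. To the $i$-th symbol of
$Z_{[k]}$, apply the kernel $K$ for which $\nu^h$ is the translate of
$\mu_{\rho_h}$ by $v^h_i$. Given the samples, the output has the law of
$Z_{[k]}+v^h$ under hypothesis $h$. Averaging over the samples gives the law of
$AZ$. \qed

\section{Appendix: Notation summary}\label{app:notation}

We write $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector. The Hamming
weight of a vector is its number of nonzero coordinates. Measures on finite sets
are identified with their mass functions and treated as row vectors, and
$0^0=1$. A superscript $h$ on a measure indicates the hypothesis. The laws
$\delta$, $\un$ and $\mu_\rho$ on $\F$ are the point mass at zero, the uniform
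law and the noise of correlation $\rho$. In a dominance relation, $Z_{[j]}$
stands for any $j$ independent noise symbols. Finally,
$\rho_{\min}=\min\{|\rho_0|,|\rho_1|\}$ and
$\rho_{\max}=\max\{|\rho_0|,|\rho_1|\}$.

\end{document}
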